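# A Short Analysis of the Agglomerative 2-3 Hierarchical Clustering Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chelcea, Bertrand and Trousse (2005) gave an algorithm that builds a weakly indexed 2-3 hierarchy on $n$ objects, in time $O(n^2\log n)$ for the single link. We reprove this result without using any earlier theorem on 2-3 hierarchies. First, one induction gives correctness for every nonnegative link that is positive between distinct singletons, a condition that cannot be dropped. Secondly, the time bound follows by reading sorted lists from left to right. Finally, Eppstein's quadtree removes the factor $\log n$. For links other than the single link, the cost of $O(n^2)$ link evaluations is to be added to these bounds.

## 1 Motivations

Agglomerative 2-3 Hierarchical Clustering (2-3 AHC), due to Bertrand (2002), extends the classical AHC by allowing each cluster to overlap one other cluster. Chelcea, Bertrand and Trousse (2005), cited below as CBT, modified the algorithm and lowered its cost from $O(n^3)$ to $O(n^2\log n)$.

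Their proof goes through Bertrand's algorithm. It transforms that algorithm by two propositions and three facts, and it imports Bertrand's theorems on correctness, on termination and on the size of a 2-3 hierarchy. The running time is then estimated with a three-level ordered tree.

We argue directly. CBT observe, as a consequence of their propositions, that the maximal clusters form a partition (their Fact 33). Taken as an induction hypothesis, this property locates every old cluster relative to the new ones and shows that there are exactly $n-1$ rounds. Neither the two propositions nor the three imported theorems are then needed. The ordered tree is not needed either, because a pair that ceases to be mergeable never becomes mergeable again.

The algorithmic tools are known. For the classical AHC, the bound $O(n^2\log n)$ is due to Day and Edelsbrunner (1984), and the quadtree to Eppstein (2000). Postponing the treatment of obsolete entries is a standard device, used for instance by Müllner (2011). Later work on 2-3 hierarchies, also called paired hierarchies, includes Chelcea (2007), Bertrand and Brucker (2007) and Bertrand (2008). We could not consult the full texts of these three works, so our comparison is with the proof of CBT, the simplest one known to us.

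Section 2 states the algorithm and the theorem. Section 3 proves correctness and, as a complement, recovers the two propositions of CBT. Section 4 bounds the running time, and Section 5 concludes.

## 2 The 2-3 hierarchies and the algorithm

### 2.1 Definitions

Let $E$ be a set of $n\ge2$ objects, and consider a collection of nonempty subsets of $E$, called *clusters*. The symbol $\subset$ denotes strict inclusion. Two clusters *cross*, or properly intersect, if they meet and neither contains the other. A *predecessor* of $V$ is a minimal cluster $W$ with $V\subset W$, and $V$ is then a *successor* of $W$.

The collection is a *2-3 hierarchy* if it contains $E$ and the singletons, is closed under nonempty intersections, and has no cluster crossing two others. A nonnegative *level* function $f$ is *monotone* if $V\subset W$ implies $f(V)\le f(W)$. It is a *weak index* if, in addition, equality occurs only when $V$ is the intersection of its predecessors.

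Call a cluster *redundant* if it has exactly one predecessor and has the same level as that predecessor.

**Fact 2.1** *Let $f$ be monotone, $V\subset W$ and $f(V)=f(W)$. If $V$ is not redundant, it has two predecessors that cross.*

Indeed, a unique predecessor would lie in $W$ and so have level $f(V)$. Two distinct predecessors always cross.

### 2.2 The algorithm and the theorem

A *link* $\mu$ assigns a nonnegative number to each unordered pair of noncomparable clusters. We assume
$$\mu(\{x\},\{y\})>0\quad\text{for }x\ne y. \tag{P}$$
For their complexity analysis, CBT take the *single link* of a dissimilarity $\delta$:
$$\mu(A,B)=\min\{\delta(a,b):a\in A\setminus B,\ b\in B\setminus A\}.$$

The algorithm marks some clusters as *candidates*. A pair is *admissible* if it consists of two noncomparable candidates, at least one of which is a maximal cluster.

**2-3 AHC algorithm (CBT, in our notation):**

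1. **Initialization**: The clusters are the singletons. All are candidates and have level $0$.
2. **Merge**: Take an admissible pair $\{X,Y\}$ of least link, with $Y$ maximal. Let $Z=X$ if $X$ is maximal, and let $Z$ be the predecessor of $X$ otherwise. Put
$$U=X\cup Y,\qquad T=Z\cup Y.$$
Add $U$ at level $\max\{f(X),f(Y),\mu(X,Y)\}$. If $X\ne Z$, also add $T$ at level $\max\{f(Z),f(U),\mu(Z,U)\}$ (the *intermediate merge*).
3. **Refinement**: While one of $X,Y,Z,U$ is present and redundant, delete it.
4. **Update**: Outside $T$, the candidates are unchanged. Inside $T$, they are $T$ itself and, according to a rule fixed in advance,
   - (R1) the survivors among $X$ and $Y$, provided that $X=Z$; or
   - (R2) the successors of $T$, provided that they are pairwise disjoint.
5. **Ending test**: Unless $T=E$, perform another *round* of steps 2–4.

CBT describe the candidates in two ways. Rule (R1) is their steps 2b and 4, with successors taken before refinement, and rule (R2) is their Fact 34. The rules can differ when step 3 deletes a cluster, so we treat both.

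**Theorem 2.2** *Let $\mu$ be a link satisfying (P), and use either update rule.*

*(i) However ties are broken, the algorithm stops after exactly $n-1$ rounds and returns a 2-3 hierarchy weakly indexed by $f$.*

*(ii) With the tie-breaking rule of CBT (Section 4.1), it can be run with $O(n^2)$ link evaluations and $O(n^2\log n)$ other operations. For the single link, the total time is $O(n^2\log n)$.*

Condition (P) is not stated in CBT, but the result requires it. If it fails, the first round merges two singletons at level $0$ and step 3 deletes them. Keeping them would violate the weak index condition already for $n=2$. One can always secure (P) by adding $1$ to every link.

## 3 Correctness of the algorithm

We show that the following properties hold between rounds. They clearly hold at the start.

- (a) The singletons are clusters, and the maximal clusters partition $E$.
- (b) Each cluster crosses at most one other, and the intersection of two crossing clusters is a cluster.
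- (c) The function $f$ is monotone and vanishes exactly on the singletons.
- (d) No cluster is redundant.
- (e) Every maximal cluster is a candidate. A candidate crosses no cluster and lies strictly in at most one.

### 3.1 The merging step

Consider a round that starts with (a)–(e), and call the clusters present at that time *old*. By (e), $Z$ is well defined and maximal. It differs from $Y$, since $X\not\subseteq Y$. Thus $U$ and $T$ each meet two old maximal clusters, and so lie in no old cluster.

**Fact 3.1** *Every old cluster that meets $T$ lies in $Z$ or in $Y$. Every old cluster other than $Z$ that meets $U$ lies in $X$ or in $Y$.*

*Proof*: By (a), a cluster that meets a maximal cluster lies in it. By (e), a cluster that meets $X$ either lies in $X$ or strictly contains it, and in the second case it is $Z$. □

In particular, an old cluster contained in $U$ lies in $X$ or in $Y$, because $Z\subseteq U$ only when $Z=X$.

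### 3.2 A complete round

**Proposition 3.2** *A round preserves (a)–(e) and reduces the number of maximal clusters by one.*

*Proof*: *Merging preserves (a)–(c).* Among the maximal clusters, $T$ replaces $Z$ and $Y$. By Fact 3.1, the only possible new crossing is between $U$ and $Z$. Since $Z$ crossed nothing before and $U\cap Z=X$, property (b) holds. Fact 3.1 and the formulas for the levels give monotonicity. Finally $f(U)>0$, by (P) if $X$ and $Y$ are singletons and by (c) otherwise.

*Each deletion preserves (a)–(c).* A redundant cluster is not maximal, and by (c) it is not a singleton. It is not the intersection of two crossing clusters either, since both would contain its unique predecessor.

*Property (d).* Suppose that $V$ is redundant after step 3, with predecessor $V'$. Then $V$ is none of $X,Y,Z,U,T$. Some old cluster $W$ satisfies $V\subset W\subseteq V'$: take $V'$ if it is old, and otherwise one of $X,Y,Z$, by Fact 3.1. Hence $f(W)=f(V)$, and by Fact 2.1, $V$ had two crossing predecessors at the start of the round. These differ from $X,Y,Z$ by (e), so they survive. They are still predecessors of $V$, since no new cluster lies in an old one. This is a contradiction.

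*Property (e).* Nothing changes for clusters disjoint from $T$, and $T$ is a maximal candidate that crosses nothing. Let $S\subset T$ be a candidate. Under (R1), $S$ was maximal, so any cluster other than $T$ that meets $S$ lies in $S$. Under (R2), any such cluster lies in a successor of $T$, and that successor is $S$ by disjointness. In both cases $S$ crosses nothing and lies strictly in $T$ alone. □

*Proof of Theorem 2.2(i)*: Any two maximal clusters form an admissible pair, so the algorithm reaches $E$ after exactly $n-1$ rounds. By (a) and (b), the result is a 2-3 hierarchy.

Let $V\subset W$ have the same level. By (d) and Fact 2.1, $V$ has crossing predecessors $A$ and $A'$. The cluster $A\cap A'$ contains $V$ and lies strictly in $A$, so it equals $V$. Hence $f$ is a weak index. □

### 3.3 Complement: the initial algorithm

This subsection is not used in the proof of Theorem 2.2. It recovers Propositions 31 and 32 of CBT by condensing their arguments and removing the appeal to Bertrand's termination theorem.

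Bertrand's algorithm forms one union per step and deletes nothing until $E$ is formed. It allows a pair $\{X,Y\}$ of noncomparable candidates in two cases:

- ($\alpha$) both are maximal, and neither crosses a third cluster;
- ($\beta$) $Y$ is maximal, $X$ has a unique predecessor $Z$, and none of $X,Y,Z$ crosses a cluster.

The union becomes a candidate. Any cluster lying strictly both in the union and in a previous candidate is dropped from the candidates.

Each union is new and maximal. Therefore predecessors remain predecessors and, by induction,
$$\text{the candidates are the clusters lying strictly in at most one cluster.}\tag{1}$$
Call a nonmaximal cluster *barred* if it, or one of its predecessors, crosses a cluster. A barred cluster stays barred and belongs to no allowed pair.

**Proposition 3.3** *The allowed pairs are unchanged if one drops instead the successors of $X$ and $Y$, together with $X$ and $Y$ when they meet or the merge has type $\beta$.*

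*Proof*: Let $V$ be a candidate dropped by the original rule. If $V\in\{X,Y\}$, the merge has type $\beta$. Otherwise $V\subset X\cup Y$ crosses neither $X$ nor $Y$, so it lies in one of them, and it is a successor of that one by (1). In both cases the new rule drops $V$.

Conversely, by (1), the successors of $X$ and $Y$ are not candidates for the original rule after the merge. When the new rule drops $X$ and $Y$, they are barred: either they cross each other, or their predecessor $X\cup Y$ crosses $Z$. So the two sets of candidates differ only by barred clusters. □

**Proposition 3.4** *After a merge of type $\beta$, the clusters $U=X\cup Y$ and $Z$ are merged at a later step.*

*Proof*: Before the merge, $Z$ is maximal by (1). As $X,Y,Z$ cross nothing, the conclusions of Fact 3.1 hold. After the merge, therefore, $Z$ and $U$ are maximal and cross only each other, and every cluster meeting $Z\cup U$ lies in one of them.

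In this situation $\{Z,U\}$ is allowed. It is the only allowed pair with a member meeting $Z\cup U$, since the candidates strictly inside $Z$ or $U$ are barred by (1). Any other merge thus preserves the situation and does not form $E$. Each merge forms a new subset of the finite set $E$, so $\{Z,U\}$ is eventually chosen. □

## 4 Complexity analysis

### 4.1 Specifications

We return to the algorithm of Section 2.2. Arithmetic operations, comparisons and table accesses have unit cost. At most $n+2(n-1)<3n$ clusters are ever formed, and we number them in order of formation. As in CBT, admissible pairs are ordered by their *key*: first the link, then the total cardinality, then the two numbers lexicographically.

**Proposition 4.1** *If two clusters exist at the start of a round and do not form an admissible pair, they form none in any later round.*

*Proof*: A nonmaximal cluster never becomes maximal. It remains to show that a round cannot turn an old noncandidate $V$ into a candidate. Under (R1) this is immediate.

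Under (R2), suppose that $V$ ends the round as a successor of $T$. At the start we have $V\subseteq S\subset W$, where $W\in\{Z,Y\}$ and $S$ is a successor of $W$. Since $W$ is the only predecessor of $S$, properties (c) and (d) give $f(S)<f(W)\le f(T)$. A deletion always leaves a larger cluster of the same level. So at the end $S$ lies in a cluster of level $f(S)$, which is strictly inside $T$. This forces $V=S$.

As $V$ was not a candidate, two successors $A,A'$ of $W$ meet. Then no successor of $W$ was a candidate, so $W\in\{X,Y\}$. Hence $V,A,A'$ all survive and lie strictly in the same clusters, namely the survivors among $W,U,T$. Thus $A$ and $A'$ are intersecting successors of $T$, and $V$ does not become a candidate. □

### 4.2 Proof of Theorem 2.2(ii)

**Bookkeeping.** Store $|A\cap B|$ for all clusters $A,B$ formed so far, including $A=B$. Each new cluster is the disjoint union of two old ones, so its row is the sum of their rows and costs $O(n)$. Inclusion can now be tested in constant time.

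For each cluster, also keep its candidate mark and the number of present clusters that strictly contain it. One scan updates these counts after an addition or a deletion. Admissibility can then be tested in constant time.

To test redundancy, find a strict superset of least cardinality, check that it lies in all the others, and compare levels. This costs $O(n)$, and step 3 needs a bounded number of such tests. The successors of $T$ are the clusters inside $T$ with count $1$. They cover $T$, so they are pairwise disjoint exactly when their cardinalities sum to $|T|$. The bookkeeping therefore costs $O(n)$ per round.

**Choice of the pair.** For each cluster $A$, at the first round that starts with $A$ present, list the admissible pairs that $A$ forms with clusters of smaller number. Sort this list by key. In each round, discard inadmissible pairs from the front of every list, and take the least of the remaining fronts. By Proposition 4.1, every admissible pair has been listed and has not been discarded, so the choice is correct.

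There are fewer than $3n$ lists, each shorter than $3n$. Building them takes $O(n^2)$ link evaluations and $O(n^2\log n)$ other operations. Each entry is discarded at most once, and comparing the fronts costs $O(n)$ per round. The intermediate merges need at most $n-1$ further evaluations. This proves the general bound.

**The single link.** Store also $d(A,B)=\min\{\delta(a,b):a\in A,\ b\in B\}$. The row of a new cluster is the entrywise minimum of two old rows. The two members of an admissible pair are disjoint by (e), so their link is an entry of this table.

For an intermediate merge, compute $\mu(Z,U)$ by scanning $(Z\setminus X)\times Y$. Each pair of objects is scanned at most once in the whole run, because afterwards its members lie in the same maximal cluster. All the links together thus cost $O(n^2)$. □

### 4.3 Removing the logarithm

Only the sorting exceeds quadratic time. It can be replaced by the quadtree of Eppstein (2000), which we recall in the proof.

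**Proposition 4.2** *Under the same assumptions, Theorem 2.2(ii) holds with $O(n^2)$ in place of $O(n^2\log n)$.*

*Proof*: Let $N$ be a power of two with $3n\le N<6n$. In an $N\times N$ table, store the key of each admissible pair, and $\infty$ elsewhere. Above it store the table of minima of its $2\times2$ blocks, and continue in this way up to a single entry, which is the least key. Building these tables costs $O(n^2)$.

Rewriting one row and one column of the first table requires the recomputation of $O(N+N/2+\cdots+1)=O(n)$ entries in all. We do this at the end of each round for every cluster that has been formed, has ceased to be maximal, or has ceased to be a candidate. By the proof of Proposition 4.1, this happens at most three times per cluster. The total is $O(n^2)$ operations and link evaluations. □

## 5 Conclusions

The analysis of the 2-3 AHC algorithm rests on two points: (1) a round joins two blocks of a partition and creates at most one crossing, and (2) admissibility, once lost, is never regained. Under the necessary condition (P), the first gives correctness for every link and the second gives the time bound of CBT. For the single link, Eppstein's quadtree then produces the same output in time $O(n^2)$, which is linear in the size of the dissimilarity matrix.
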